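# On the Convergence of CART without Sufficient Impurity Decrease

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for CART in high dimensions rest on conditions, such as sufficient impurity decrease (SID), that make the signal visible to a single split. Pure interactions violate these conditions and are generally regarded as out of reach for the algorithm. We show that unmodified CART, grown fully and then pruned, learns *every* sparse polynomial of $p$ independent uniform features at a polynomial rate, from a number of samples nearly linear in $\log p$. The result requires many irrelevant features and noise whose two tails decay at different exponential rates. Splits on irrelevant features then remove extreme responses, and the remaining sample follows a nonlinear distortion of the signal that does have marginal effects. We also determine the depth this takes: CART is uniformly consistent over sparse polynomials if and only if its maximum depth is of larger order than $\sqrt{n\log n/\log p}$. At logarithmic depth, it is consistent exactly for the polynomials with the merged-staircase property.

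## 1 Introduction

CART [5] builds a regression tree by repeatedly choosing the axis-aligned split that most reduces the training error. Each step examines one feature at a time, so its cost is linear in the number of features. For the same reason, it is not clear which multivariate signals it can find.

We consider the regression model
$$y_i=f^*(x_i)+\epsilon_i,\qquad i\in[n],\tag{1}$$
where $x_i\in[0,1]^p$, the dimension $p$ is much larger than $n$, and $f^*$ depends on a few unknown coordinates. An estimator $\hat f$ is assessed by its $L^2$ prediction error $\|\hat f-f^*\|^2$.

Mazumder and Wang [16] ask for which $f^*$ CART is consistent, and at what rate. Their answer uses the SID condition of [9], which requires that in every rectangle some split removes a fixed fraction of the variance of $f^*$. This excludes a function as simple as $(2u_1-1)(2u_2-1)$. For that function every root split has zero population impurity decrease, and the same holds in every cell reached through irrelevant features. With many such features, the population calculation predicts that CART never finds the signal. This raises two questions:

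- Can CART learn a sparse signal without marginal effects in high dimensions?
- How does the class of signals it learns depend on the depth?

We answer both for polynomial signals under asymmetric noise. The population calculation is correct for shallow trees and fails for deep ones. An irrelevant split is chosen by looking at the responses, so it changes the distribution of the sample that remains. These changes accumulate until the interaction becomes visible.

Section 2 gives an error bound for all sparse polynomials and a lower bound that matches its dependence on the depth. Section 3 identifies the polynomials learned at small depth.

### 1.1 Related literature

Consistency of CART is known for additive models [18, 14], for binary features under a submodularity condition [19], and under SID [9, 16]. In [16], SID is verified for additive models whose components satisfy a locally reverse Poincaré inequality. Univariate polynomials are treated there by rescaling and equivalence of norms, a device we use throughout. Xu, Cai and Tan [21] recently obtained spatially adaptive pointwise rates, also under SID. None of these results covers pure interactions.

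Existing work on pure interactions is negative. Blum et al. [4] document poor performance in simulations and study modified splitting schemes. For binary features, Tan, Klusowski and Balasubramanian [20] prove that CART needs exponentially many samples to learn a parity. They identify the merged-staircase property of [1] as the dividing line, with sufficiency for generic coefficients. Our argument of growing the tree with one feature withheld is related to their coupling.

Continuous features also allow very unbalanced splits [5, 7]. Ishwaran [13] observed that such splits can help by preserving sample size. Here they help by biasing the sample. Page and Ray [17] expose interactions by reweighting the data deliberately.

Nonlinear transformations of the response are a known tool for learning polynomials [2, 8]. Reusing data can make gradient descent apply such a transformation implicitly [10, 15, 3]. We find a phenomenon of this kind in CART, produced by a different mechanism.

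### 1.2 Contributions

Our first contribution is a polynomial error bound for unmodified CART that holds uniformly over sparse polynomials. It needs no SID, additivity, heredity or genericity condition. To our knowledge, it is the first high-dimensional consistency result for CART that includes pure interactions. We also determine the order of the depth required.

Our second contribution is an exact characterization of the polynomials learned at logarithmic depth. It replaces a condition on all rectangles by a finite condition on the ANOVA decomposition, and it holds for all values of the coefficients.

### 1.3 Basics of CART

We identify a node with its set $I\subseteq[n]$ of observations, and write $\bar y_I$ for their mean response. The *score* of a split of $I$ into $G$ and $I\setminus G$ is $n$ times its impurity decrease:
$$\Lambda(I,G)=\frac{|I|}{|G|\,|I\setminus G|}\Big(\sum_{i\in G}(y_i-\bar y_I)\Big)^2 .$$
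CART chooses the axis-aligned split of largest score. Thresholds lie midway between consecutive values in the node, and ties between features are broken uniformly at random. Let $\mathcal T^{(d)}$ be the tree obtained by splitting every node that has at least two observations and depth less than $d$.

The estimator $\hat f^{(d)}$ results from cost-complexity pruning. It predicts by leaf means on the pruned subtree $\mathcal T$ of $\mathcal T^{(d)}$ that minimizes the mean squared training error plus $\alpha|\mathcal T|$. Here $|\mathcal T|$ is the number of leaves, and we take $\alpha=\log^3(n)\log(p)/n$. The case $d=\infty$ is the grow-then-prune procedure of [5].

### 1.4 Notations

The vector $X$ is uniform on $[0,1]^p$, and $\|h\|^2=\mathbb Eh(X)^2$. We write $\|h\|_n^2=n^{-1}\sum_ih(x_i)^2$ and $y^\pm=\max(\pm y,0)$. The symbol $|\cdot|$ denotes the cardinality of an index set or the volume of a region. The relation $\asymp$ means equality up to constant factors.

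## 2 Error bound of CART without the SID condition

**Assumption 2.1.**

(i) (Random design) The $x_i$ are i.i.d. uniform on $[0,1]^p$.

(ii) (Error distribution) The $\epsilon_i$ are i.i.d., centered and independent of the features. Their density is $g=e^{-V}$ with $V\in C^2(\mathbb R)$. For some $\beta\ne\beta'$ in $(0,\infty)$,
$$\lim_{u\to\infty}V'(u)=\beta,\qquad \lim_{u\to-\infty}V'(u)=-\beta',\qquad \lim_{|u|\to\infty}V''(u)=0 .$$

(iii) (Signal function) $f^*$ is a polynomial of degree at most $r$ in at most $s$ of the coordinates, and $|f^*|\le M$ on $[0,1]^p$.

Part (ii) holds for the skew-logistic density proportional to $e^{\beta'u}(1+e^u)^{-\beta-\beta'}$, after centering. It also holds for a Gaussian contaminated by an arbitrarily small amount of that density. No relation between $M$ and the noise level is required.

Define
$$d_*=\sqrt{\frac{n\log n}{\log p}},\qquad \gamma=\frac15\Big(\frac23\Big)^s .$$

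**Theorem 2.2.** *Let Assumption 2.1 hold and fix $a\in(0,1)$. There are constants $K,C$, depending only on $s,r,M,g,a$, with the following property. If*
$$K\log n\le\log p\le n^{1-a},\tag{2}$$
*then with probability at least $1-C/n$, for all $d\in\{1,2,\dots,\infty\}$,*
$$\|\hat f^{(d)}-f^*\|^2\le C\,\frac{d_*}{d}+C\Big(\frac{\log p}{n}\Big)^{\gamma}.\tag{3}$$

The first term vanishes for the fully grown tree. The exponent of the second does not depend on the degree or the coefficients of $f^*$. If $p<n^K$, the lower bound in (2) can be met by appending independent uniform columns to the data.

The next theorem shows that the first term cannot be improved.

**Theorem 2.3.** *In the setting of Theorem 2.2, suppose that $\mathbb E[f^*(X)\mid X_j]$ is constant for every $j$. There is $c>0$, depending only on $s,r,M,g,a$, such that the following holds with probability at least $1-C/n$. If $d\le c\,d_*/\mathrm{Var}(f^*(X))$, then every function $h$ that is constant on the leaves of $\mathcal T^{(d)}$ satisfies*
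$$\|h-f^*\|^2\ge \mathrm{Var}(f^*(X))-C(\log p/n)^\gamma .$$

**Example 2.1** (Pure interaction). Let $f^*(u)=b(2u_1-1)(2u_2-1)$, which has variance $b^2/9$. Theorem 2.3 applies with $b^2=\min\{M^2,9cd_*/d\}$. Hence, for $s,r\ge2$, the worst-case error of $\hat f^{(d)}$ is of order $\min\{1,d_*/d\}$, up to the last term in (3). In the regime (2), CART is therefore uniformly consistent if and only if $d/d_*\to\infty$. When $p$ is polynomial in $n$, the critical depth is of order $\sqrt n$.

## 3 Function classes learned at small depth

Let $f^*=\sum_Uf^*_U$ be the ANOVA decomposition. The component $f^*_U$ depends only on the coordinates in $U$ and integrates to zero in each of them.

**Definition 3.1** (Merged staircase [1]). Start from $J=\emptyset$. Add $j$ to $J$ whenever some nonzero $f^*_U$ has $U\setminus J=\{j\}$. Let $J^*$ be the final set, and put $f^\circ=\mathbb E[f^*(X)\mid X_{J^*}]$. We say that $f^*$ has the *merged-staircase property* if $f^\circ=f^*$.

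**Example 3.1.** With $z_j=2u_j-1$, the polynomial $z_1+z_1z_2+z_2z_3$ has the merged-staircase property but violates SID. On the slab $|z_1|\le b$, its variance is at least $1/9$, while every split reduces the conditional variance by $O(b^2)$.

**Theorem 3.1.** *In the setting of Theorem 2.2, the following hold with probability at least $1-C/n$.*

*(i) If $f^*$ has the merged-staircase property, then for all $d$,*
$$\|\hat f^{(d)}-f^*\|^2\le C_{f^*}\big(e^{-cd}+(\log p/n)^c\big).$$
*Here $c>0$ depends only on $s,r,M,g,a$, while $C_{f^*}$ may also depend on $f^*$.*

*(ii) For any $f^*$ and any $d\le(n/\log p)^\gamma$, every function $h$ that is constant on the leaves of $\mathcal T^{(d)}$ satisfies*
$$\|h-f^*\|^2\ge\|f^\circ-f^*\|^2-C(\log p/n)^\gamma .$$

Thus, at depth $d\asymp\log n$, the merged-staircase property is necessary and sufficient for consistency. Part (i) recovers the geometric decay in $d$ that [16] obtains under SID. The reason is that a coordinate of a polynomial, once split, keeps being split at a positive frequency along most paths. The proof is in Appendix B.

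## 4 Proof sketch of Theorem 2.2

Relabel the features so that $f=f^*$ depends only on the first $s$. We call these *relevant* and the others *irrelevant*.

For a box $B\subseteq[0,1]^s$ and a continuous function $h$, let $h_B$ be the average of $h$ over $B$. The $j$-th *main effect* of $h$ is $\mathbb E[h(X)\mid X\in B,X_j=\cdot\,]-h_B$. Reparametrize it affinely as a function $e_j$ on $[0,1]$, and define the seminorms
$$m_j(h)=\sup|e_j|,\qquad v_j(h)=\sup_{b\in[0,1]}\Big|\int_0^be_j\Big|,\qquad m=\max_jm_j,\qquad v=\max_jv_j .$$
Note that $v_j\le m_j$. Let $\omega=\omega(B)=\max_Bf-\min_Bf$.

The key fact is that a nonconstant polynomial and its exponential cannot both lack main effects.

**Lemma 4.1.** *There is $c=c(s,r,M,\beta)>0$ such that $m(f)+v(e^{\beta f})\ge c\,\omega^2$ on every box.*

*Proof.* Rescale the box to the unit cube, and suppose the claim fails. Then there are $\omega_k\in(0,2M]$ and centered polynomials $P_k$, of degree at most $r$ and oscillation one, with
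$$m(P_k)/\omega_k\to0,\qquad v(e^{\beta\omega_kP_k})/\omega_k^2\to0 .$$
Put $\psi_t(z)=(e^{tz}-1-tz)/t^2$ and $\psi_0(z)=z^2/2$. The triangle inequality gives $v(\psi_{\beta\omega_k}(P_k))\to0$. Along a subsequence we obtain a nonconstant polynomial $P$ and a number $t\ge0$ with $m(P)=0$ and $v(\psi_t(P))=0$.

Choose a variable $u_j$ on which $P$ depends. The leading coefficient of $P$ in $u_j$ is a nonzero polynomial in $u_{-j}$. It has mean zero because $m_j(P)=0$, so it is positive on a set of positive measure. The function
$$Q(z)=\int\psi_t\big(P(z,u_{-j})\big)\,du_{-j}$$
is entire and constant on $[0,1]$, hence constant on $\mathbb R$. But $\psi_t\ge0$ and $\psi_t(z)\to\infty$ as $z\to\infty$. Fatou's lemma gives $Q(z)\to\infty$, a contradiction. ∎

Now consider a pure interaction at the root. The best split is irrelevant. It cuts off about $\log p/\log n$ observations whose responses have size about $\log n$, and its score is of order $\log p\log n$. If the right tail is the heavier one, almost all the removed mass comes from that tail (Lemma A.3).

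These removals depend only on the responses and the irrelevant features. Given a large response, the relevant features have density nearly proportional to $e^{\beta f}$. After $k$ removals, the relevant splits therefore behave as if the signal were
$$f-w\,e^{\beta f}/\mathbb Ee^{\beta f},\qquad w\asymp k\log p/n$$
(Lemmas A.4 and A.5). By Lemma 4.1, some relevant split has score of order $nw^2\omega^4$. It wins when $k\asymp d_*/\omega^2$, at which point only a vanishing fraction of the sample has been removed.

Deeper nodes inherit the distortions of their ancestors, and these can cancel true main effects. Lemma A.6 controls the inherited distortion and the balance of the splits by a joint induction. It yields a small subtree that approximates $f$, and pruning does nearly as well as that subtree.

## 5 Conclusion and discussions

Under asymmetric exponential tails and with many irrelevant features, shallow CART learns exactly the merged-staircase polynomials, while deep CART learns all sparse polynomials. Population impurity decreases alone therefore do not determine what CART can learn.

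The result has several limitations. It does not cover Gaussian, symmetric or bounded noise, or dependent features. The exponent $\gamma$ and the constants are not optimized, and we make no claim about moderate sample sizes. The mechanism gives nothing for two-valued signals such as the XOR gate in [16], because $e^{\beta f}$ is then an affine function of $f$. It would be interesting to determine all noise laws for which (3) holds.

## A Proof of Theorem 2.2

### A.1 Notations

Replacing $y$ by $-y$ if necessary, assume $\beta<\beta'$. Fix $\beta<\beta_0<\beta_1<\beta'$.

Constants $c,C>0$ depend only on $s,r,M,g,a$ and may change between occurrences. We make three further choices, in this order:

1. a large constant $A$;
2. a small constant $\delta$, which fixes $K=\delta^{-4}$;
3. a lower bound on $n$, which is harmless because the failure probability is $C/n$.

Constants that also depend on $A$ are written $c_A,C_A$. Put
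$$\ell=\log n,\quad \bar\ell=\ell/\delta,\quad L=\log p,\quad \Gamma=L\ell,\quad \rho=(\Gamma/n)^{(2/3)^s/8}.$$
By (2), for large $n$,
$$\rho\le n^{-c},\qquad \ell^4\rho^2\le(L/n)^\gamma,\qquad \bar\ell\le\min\{\ell^2,\delta\sqrt\Gamma\},\qquad L/\ell+\ell\le\delta L.\tag{4}$$

**Boxes.** A *grid box* is a box in $[0,1]^s$ with endpoints in $n^{-4}\mathbb Z$. There are at most $n^C$ of them. We write $\lambda_j$ for the side lengths of a box $B$, and $I_B$ for the observations whose relevant coordinates lie in $B$.

With probability at least $1-C/n$, the values of each relevant feature avoid the grid and are more than $2n^{-4}$ apart. Rounding a relevant threshold to the grid then does not change how the node's sample is split. The *box of a node* is the grid box cut out by the rounded relevant splits above it.

For a grid box $B$ and $I\subseteq I_B$, define
$$N=n|B|,\quad \sigma=\sqrt{\Gamma/N},\quad R=I_B\setminus I,\quad w=\frac1N\sum_{i\in R}y_i^+,\quad \pi=\frac{|R|}N+\sigma .$$
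The pair $(B,I)$ is *admissible* if $\sigma\le\rho^3$ and $|R|\le\rho N$. Its *effective signal* is
$$F=f-\Phi(f),\qquad \Phi(z)=\frac1N\sum_{i\in R}(y_i-\bar y_I)\,\frac{g(y_i-z)}{(g(y_i-f))_B}.$$
For a node, these terms refer to the node together with its box.

**Main nodes.** An irrelevant split is called a *peel*, and its smaller child is the *peeled group*. We define the *main nodes* of $\mathcal T^{(\infty)}$ recursively:

- The root is main.
- A main node is *active* if its box has $\omega>\rho$.
- All children of an active node, except a peeled group, are main.

Let $\mathcal T^\circ$ be the subtree in which exactly the active nodes are split.

The path to a main node passes through boxes $B_0\supset\dots\supset B_D=B$. *Stage* $t$ is the part of the path with box $B_t$, and $R_t$ is the union of the groups peeled in that stage. We write $N_t,\sigma_t,\omega_t$ for the quantities attached to $B_t$. Note that $R=\bigcup_tR_t\cap I_B$.

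### A.2 Technical lemmas

**Lemma A.1.** *On every box, and for every $\psi\in C^2[-M,M]$:*

*(a) $m_j(f)\le Cv_j(f)$ and $m_j(\psi(f))\le C\|\psi\|_{C^2}\lambda_j$.*

*(b) The main effect $e_j$ of $\psi(f)$ satisfies $\|e_j\|_{C^2}\le C\|\psi\|_{C^2}(m_j(f)+\omega^2)$.*

*(c) $m_j(\psi(f))\le C\,v_j(\psi(f))^{2/3}\|e_j\|_{C^2}^{1/3}$.*

*Proof.* The main effects of $f$ are centered polynomials of degree at most $r$, and all norms on that space are equivalent. Also, $f$ is $C$-Lipschitz. This gives (a).

For (b), rescale $B$ to the unit cube. The first two derivatives of $f$ are then bounded by $C\omega$. Expand $\psi$ to first order at a point of $f(B)$. The linear part contributes at most $C\|\psi\|_{C^2}m_j(f)$. The remainder, composed with $f$, has $C^2$ norm at most $C\|\psi\|_{C^2}\omega^2$.

For (c), apply a one-sided three-point difference formula with step $t\le1/4$ to the primitive of $e_j$. This gives $m_j\le C(v_j/t+t^2\|e_j\|_{C^2})$. Take $t=\frac14(v_j/\|e_j\|_{C^2})^{1/3}$. ∎

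Let $H(y)=\beta_1y^-+\beta y^+/2$.

**Lemma A.2.** *With probability at least $1-C/n$, we have $\max_i|y_i|\le C\ell$, and the following hold for every grid box $B$.*

*(a) For $\phi(y)\in\{1,\,y,\,1_{\{y<0\}}\}$, the sum $\sum_{i\in I_B}\phi(y_i)$ is within $C(\sqrt{N\ell}+\ell)$ of its mean.*

*(b) For every nonempty $E\subseteq I_B$,*
$$\sum_{i\in E}H(y_i)\le|E|\log\frac{CN}{|E|}+C\ell,\qquad\text{and hence}\qquad \sum_{i\in E}|y_i|\le C\big(\sqrt{|E|N}+\ell\big).$$

*(c) For every integer $u\ge0$ with $Ne^{-\beta_0u}\ge\ell^2$, at least $c_0Ne^{-\beta_0u}$ observations in $I_B$ have $y_i\ge u$. Here $c_0\in(0,1)$ is a constant.*

*(d) If $\sigma\le\rho^3$, there is $Z_B\subseteq I_B$ with $|Z_B|\le C$ and $\sum_{i\in I_B\setminus Z_B}e^{H(y_i)}\le CN$.*

*Proof.* By Assumption 2.1, there is $\theta\in(0,1/3)$ such that, uniformly in $x$ and $u\ge0$,
$$\mathbb E[e^{(1+3\theta)H(y)}\mid x]\le C,\qquad \mathbb P(y\ge u\mid x)\ge ce^{-\beta_0u}.$$
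The bound on the maximum follows. Parts (a) and (c) follow from Lemma C.1 and a union bound.

For (b), the sum of $\exp\sum_{i\in E}H(y_i)$ over all $k$-subsets $E$ of $I_B$ has mean at most $\binom nk(C|B|)^k\le(CN/k)^k$. Apply Markov's inequality and a union bound over $B$ and $k$.

For (d), let $Z_B=\{i\in I_B:e^{H(y_i)}>N^{1-\theta}\}$. Then $\mathbb E|Z_B|\le CN^{-\theta}\le n^{-c}$, so $\mathbb P(|Z_B|\ge k)\le n^{-ck}$. By Lemma C.1, the remaining sum is at most $CN+CN^{1-\theta}\ell\le CN$. ∎

On this event, every admissible pair has $|I|=(1+o(1))N$ and $|\bar y_I|\le C$, and at least $cN$ responses in $I$ are negative. The next two lemmas are proved in Sections A.4 and A.5.

**Lemma A.3** (Irrelevant splits). *With probability at least $1-C/n$, the following hold at every admissible node.*

*(a) Some irrelevant split has score at least $c\Gamma$.*

*(b) If CART peels a group $G$, then the score is at most $C\Gamma$, $|G|\asymp L/\ell$, and $\sum_{i\in G}|y_i|\le CL$. Moreover, $G$ is of one of two types:*

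- *high: $\sum_{i\in G}y_i^+\ge cL$ and $\sum_{i\in G}(1+y_i^-)\le C\delta L$;*
- *low: $\bar y_G\le-\beta_0^{-1}\log(1/\pi)+C$.*

**Lemma A.4** (Removed observations and relevant splits). *With probability at least $1-C/n$, the following hold at every main node with $D\le\bar\ell$.*

*(a) For $\phi(y)\in\{y^+,1+y^-\}$, let $\Sigma=\sum_tN_t^{-1}\sum_{i\in R_t}\phi(y_i)$. Then*
$$c\Sigma-\ell^8/N\le\frac1N\sum_{i\in R}\phi(y_i)\le C\Sigma+\ell^8/N .$$

*(b) If the node is admissible, some relevant split has*
$$\sqrt\Lambda\ge c\sqrt N\,v(F)-C\bar\ell .$$
*Furthermore, every split along a relevant feature $j$ whose smaller child box has volume $q|B|$ satisfies*
$$\sqrt\Lambda\le C\sqrt{Nq}\;m_j(F)+C\bar\ell .$$

From now on we work on the events of Lemmas A.2–A.4. Call an active node *regular* if it is admissible, $D\le\bar\ell$, and
$$\frac1N\sum_{i\in R}(1+y_i^-)\le\sqrt\delta\,(w+\sigma),\qquad w\omega^2\le A\sigma.\tag{5}$$

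**Lemma A.5.** *Consider a regular node, and let $\chi=e^{\beta f}/(e^{\beta f})_B$.*

*(a) If CART splits along a relevant feature $j$, then both child boxes have volume at least $cA^{-2/3}|B|$, and*
$$\lambda_j\ge c\sigma,\qquad m_j(f)+w\omega^2\ge c\,(\sigma+m(f)/A).$$

*(b) If CART peels, then $m(f)\le CA\sigma$, $v(\chi)\ge c\omega^2$, and $v(f-w\chi)\le C\sigma$.*

*Proof.* The functions $z\mapsto g(y-z)/(g(y-f))_B$ are uniformly bounded in $C^2[-M,M]$, because $V'$ and $V''$ are bounded. As $y\to\infty$, they converge in that norm to $e^{\beta z}/(e^{\beta f})_B$, uniformly in $B$ and $f$.

Hence the $i$-th summand of $\Phi$ differs from $y_i^+e^{\beta z}/(e^{\beta f})_B$ by at most $y_i^+/(2A)+C_A(1+y_i^-)$ in $C^2$ norm. For small $\delta$, (5) gives
$$\Phi(f)=w\chi+\Psi(f),\qquad \|\Psi\|_{C^2}\le(w+\sigma)/A,\qquad \|\Phi\|_{C^2}\le Cw+\sigma/A.\tag{6}$$
Since $w\le A\sigma/\omega^2\le A\rho$, we have $\|\Phi\|_{C^2}=o(1)$.

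Let $e_j$ be the main effect of $F$. Lemma A.1(a,b) gives
$$m_j(F)\le\|e_j\|_{C^2}\le C\big(m_j(f)+w\omega^2+\sigma/A\big),\qquad m_j(F)\le C\lambda_j.\tag{7}$$
It also gives
$$m(f)\le Cv(F)+Cm(\Phi(f))\le Cv(F)+o(1)\,m(f)+CA\sigma .$$
Put $\bar v=v(F)+\sigma$. Then $m(f)\le CA\bar v$, and so $\|e_j\|_{C^2}\le CA\bar v$. Lemma A.1(c) now yields
$$m_j(F)\le CA^{1/3}\bar v.\tag{8}$$

(a) The chosen split beats both the split in Lemma A.3(a) and the first split in Lemma A.4(b). Since $\bar\ell\le\delta\sqrt N\sigma$, it has $\sqrt\Lambda\ge c\sqrt N\bar v$. For small $\delta$, the upper bound in Lemma A.4(b) then gives $\sqrt q\,m_j(F)\ge c\bar v$. By (8), $q\ge cA^{-2/3}$. The other two claims follow from $m_j(F)\ge c\bar v$ and (7), once $A$ is large enough to absorb the term $\sigma/A$.

(b) Every score is at most $C\Gamma$, so Lemma A.4(b) gives $v(F)\le C\sigma$. Thus $m(f)\le CA\sigma$. This is $o(\omega^2)$, because $\sigma\le\rho^3$ and $\omega>\rho$. Lemma 4.1 gives $v(\chi)\ge c\omega^2$. Finally, by (5), (6) and Lemma A.1(b),
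$$v(f-w\chi)\le v(F)+m(\Psi(f))\le C\sigma+C(w+\sigma)\omega^2/A\le C\sigma.\qquad∎$$

**Lemma A.6.** *Every active node is regular. Every main node has $\sigma\le C_A\rho^4$ and $D\le C_A\ell$. A stage with an active box $B$ contains at most*
$$C\,\frac{N\sigma}{L\omega^2}=C\sqrt{|B|}\,\frac{d_*}{\omega^2}\tag{9}$$
*peels.*

*Proof.* We use induction on the depth. Consider a main node all of whose proper ancestors are regular.

*Step 1: volume.* Number the relevant coordinates in the order of their last split on the path, with unsplit coordinates first. Let $\lambda_1,\dots,\lambda_s$ be the sides of the current box. Lemma A.5(a), applied at the last split along $j$, gives
$$\lambda_j^2\prod_{i\le j}\lambda_i\ge c_A\Gamma/n .$$
This inequality is trivial for unsplit $j$. The numbers $Z_j=(n/\Gamma)\prod_{i\le j}\lambda_i$ therefore satisfy $Z_j^3\ge c_AZ_{j-1}^2$. It follows that
$$\sigma^{-2}=Z_s\ge c_A(n/\Gamma)^{(2/3)^s}=c_A\rho^{-8}.$$
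Lemma A.5(a) also gives
$$|B_{t+1}|\le(1-cA^{-2/3})|B_t|.\tag{10}$$
Hence $D\le C_A\ell\le\bar\ell$, and Lemma A.4(a) applies. Its error term satisfies $\ell^8/N\le n^{-c}\sigma$. For the remaining steps, assume that the node is active.

*Step 2: size of the distortion.* Let $w_t=N_t^{-1}\sum_{i\in R_t}y_i^+$ and $\bar w=\sum_tw_t$. Suppose stage $t$ contains peels, and let $w',w''$ be the values of $w$ just before the first and the last of them. Both nodes have the same box, so Lemma A.5(b) and the triangle inequality give
$$c(w''-w')\omega_t^2\le(w''-w')\,v(\chi)\le C\sigma_t .$$
The last peel adds at most $CL/N_t\le C\sigma_t^2$. Thus $w_t\le C\sigma_t/\omega_t^2$.

Since $\omega_t\ge\omega$, summing a geometric series by (10) gives $\bar w\le CA^{2/3}\sigma/\omega^2$. By Lemma A.4(a),
$$w\omega^2\le CA^{2/3}\sigma\le A\sigma$$
for large $A$. This is the second condition in (5).

*Step 3: low groups.* Let $E_t$ be the union of the low groups of stage $t$. Let $\pi_t\le2\rho$ be the value of $\pi$ just before the last peel of that stage. Since $\pi$ increases within a stage, Lemmas A.3(b) and A.2(b) give
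$$|E_t|\Big(\frac{\beta_1}{\beta_0}\log\frac1{\pi_t}-C\Big)\le|E_t|\log\frac{CN_t}{|E_t|}+C\ell .$$
Using $\beta_1>\beta_0$ and $N_t\pi_t\ge\rho^{-3}$, we obtain
$$|E_t|\le\ell+CN_t\pi_t^{\beta_1/\beta_0}\le n^{-c}N_t\pi_t.\tag{11}$$
Applying (5) and Lemma A.4(a) at the ancestor where that last peel occurs gives $\pi_t\le C(\bar w+\sigma)$. Adding the high and low groups,
$$\frac1{N_t}\sum_{i\in R_t}(1+y_i^-)\le C\delta w_t+C\ell n^{-c}(\bar w+\sigma).$$
Sum over $t$ and apply Lemma A.4(a), which also gives $\bar w\le C(w+\sigma)$. The result is
$$\frac1N\sum_{i\in R}(1+y_i^-)\le C\delta(w+\sigma).$$
For small $\delta$, this is the first condition in (5). It also implies $|R|/N\le w+\sigma\le C_A\rho^2\le\rho$. The node is therefore admissible, and the induction is complete.

*Step 4: number of peels.* Stage $t$ has at most $CN_tw_t/L$ high groups. By (11), it has at most $C\ell n^{-c}N_t\pi_t/L$ low groups, and (5) gives $\pi_t\le CA\sigma_t/\omega_t^2$. This proves (9). ∎

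The last lemma is a standard bound for penalized least squares; compare [11].

**Lemma A.7** (Pruning). *With probability at least $1-C/n$, the following holds for every $d$ and every pruned subtree $\mathcal T$ of $\mathcal T^{(d)}$. If $h$ is constant on the leaves of $\mathcal T$ and $|h|\le M$, then*
$$\|\hat f^{(d)}-f\|^2\le8\|h-f\|_n^2+5\alpha|\mathcal T| .$$
*Moreover, a union of leaves of $\mathcal T$ containing $k$ observations has volume at most $2k/n+\alpha|\mathcal T|$.*

*Proof.* Let $\mathcal R(h)=n^{-1}\sum_i[(y_i-h(x_i))^2-\epsilon_i^2]$. Fix $h$ with $|h|\le C\ell$, and put $u=h-f$ and $\theta=c/\ell^2$. The noise is centered and subexponential, so $\mathbb E[e^{\pm2\theta\epsilon u(x)}\mid x]\le e^{\theta u(x)^2/2}$. Hence
$$\mathbb Ee^{-n\theta\mathcal R(h)}\le e^{-n\theta\|u\|^2/4},\qquad \mathbb Ee^{n\theta(\mathcal R(h)-2\|u\|_n^2)}\le1 .$$
There are at most $e^{CtL}$ such tree functions with $t$ leaves, thresholds in $(pn^3)^{-1}\mathbb Z$ and values in $n^{-1}\mathbb Z$. By a union bound, all of them satisfy
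$$\|u\|^2\le4\mathcal R(h)+CtL\ell^2/n,\qquad \mathcal R(h)\le2\|u\|_n^2+CtL\ell^2/n.\tag{12}$$

With probability at least $1-C/n$, the values of every feature are more than $2/(pn^3)$ apart. Rounding the thresholds and values of a CART subtree then preserves its sample partition and changes each term of (12) by $O(\ell/n)$. So (12) applies to both $\hat f^{(d)}$ and $h$. Since $CL\ell^2/n\le\alpha/4$, the definition of pruning gives the first claim.

The second claim follows from the same rounding and union bound. Indeed, the number $k$ of observations in a fixed set $\Omega$ satisfies $\mathbb Ee^{-k}\le e^{-n|\Omega|/2}$. ∎

### A.3 Completing the proof of Theorem 2.2

From here on $A$ is fixed, and we absorb it into the constants. Active nodes are admissible, so CART splits all of them. The leaves of $\mathcal T^\circ$ are therefore inactive main nodes and peeled groups.

By Lemma A.6, the inactive main nodes have disjoint boxes of volume at least $c\rho^{-8}\Gamma/n$. By (9), a stage with box $B$ has at most $Cn|B|\rho^2/L$ peels. Almost every point of $[0,1]^s$ lies in at most $C\ell$ stage boxes. So there are at most $Cn\ell\rho^2/L$ peeled groups, each of size at most $CL/\ell$. Consequently,
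$$\alpha|\mathcal T^\circ|\le C\ell^4\rho^2,\qquad \#\{\text{peeled observations}\}\le Cn\rho^2.\tag{13}$$

For $\theta\ge\rho^2$, let $\mathcal T_\theta$ be obtained by cutting $\mathcal T^\circ$ at the first main nodes with $\omega^2\le\theta$. If $\theta\ge4M^2$, this tree is just the root. Otherwise, by (9) and (10), its depth is at most
$$C\ell+C\sum_t\sqrt{|B_t|}\,\frac{d_*}{\theta}\le C_1\frac{d_*}{\theta}.$$
Take $\theta=\rho^2+C_1d_*/d$, so that $\mathcal T_\theta$ is a pruned subtree of $\mathcal T^{(d)}$.

Let $h=f_B$ on each main leaf and $h=0$ on each peeled leaf. By (13), $\|h-f\|_n^2\le\theta+C\rho^2$. Lemma A.7, (13) and (4) now give (3). ∎

### A.4 Proof of Lemma A.3

Condition on the responses and the relevant features, and assume the event of Lemma A.2. The irrelevant features then induce independent uniform orderings of the sample.

Distinct partitions of a node have distinct scores almost surely. To break ties between features, attach an independent uniform key $U_{I,j}$ to each set $I$ and feature $j$, and compare pairs (score, key) lexicographically. Put $\xi=2n/(p-s)$. Choose $\zeta(I)$ so that the best pair offered on $I$ by a given irrelevant feature is at least $\zeta(I)$ with probability exactly $\xi$.

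*Step 1: available splits.* Let $n_u(I)=\#\{i\in I:y_i\ge u\}$. The following hold simultaneously for all $I$ with $|I|\ge2$, and all $k$ and $u$:

- (E1) Some irrelevant feature reaches $\zeta(I)$.
- (E2) If $n_u(I)\ge2k$ and $(n_u(I)/(2|I|))^k\ge\xi$, then for some irrelevant feature the first $k$ observations of $I$ all have $y_i\ge u$.

Indeed, there are at most $2n^22^n$ distinct requirements, and each fails with probability at most $(1-\xi)^{p-s}\le e^{-2n}$.

For part (a), take $u=\lfloor\beta_0^{-1}\log(c_0/(2\rho))\rfloor\ge c\ell$ and $k=\lfloor L/(2\ell)\rfloor$. Lemma A.2(c) and admissibility give $n_u(I)\ge\rho N\ge2k$. Since $n^{-k}\ge p^{-1/2}\ge\xi$, (E2) applies. The resulting score is at least $k(u-C)^2\ge c\Gamma$.

*Step 2: no irrelevant feature is used twice on a path.* Let $\mathcal T_{-j}(I)$ be the full tree grown from $I$ without feature $j$. It has fewer than $n$ internal nodes, and for fixed $I$ it is independent of feature $j$ and its keys. On (E1), two uses of $j$ on one path require:

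- a node $I$ of $\mathcal T_{-j}([n])$;
- an initial or final segment $I'$ of $I$, in the order of $j$, with $(\Lambda(I,I'),U_{I,j})\ge\zeta(I)$;
- a node $I''$ of $\mathcal T_{-j}(I')$ at which $j$ reaches $\zeta(I'')$.

For a given side and length of $I'$, the second event has probability at most $\xi$. Given the set $I'$ and the key $U_{I,j}$, the order within $I'$ is still uniform and the keys of its subsets are independent. The third event thus has conditional probability at most $n\xi$. A union bound gives total probability at most $2pn^3\xi^2\le C/n$ when $K\ge6$.

So every use of $j$ occurs at a node of $\mathcal T_{-j}([n])$. Suppose that for each $I$ we specify a set of bad pairs (ordering, key) of probability at most $1/(pn^2)$. By independence and a union bound, with probability at least $1-C/n$ no peel uses a bad pair.

*Step 3: the bad pairs.* Let $I$ belong to an admissible pair $(B,I)$, and let $G$ be a uniform $k$-subset of $I$. Setting the responses in $Z_B$ to zero changes each sum below by at most $C\ell$. After this change, the average of $e^{H(y_i)}$ over $I$ is at most $C$. By Lemmas C.1 and C.2 and Markov's inequality, with probability at least $1-3/(pn^4)$,
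$$\Big|\sum_{i\in G}(y_i-\bar y_I)\Big|\le C(\sqrt{kL}+L),\qquad \sum_{i\in G}H(y_i)\le L+C(k+\ell).\tag{14}$$

Next let $Z=\sum_{i\in G}y_i^-$. Let $\mathcal W$ be the event that $\bar y_G>\bar y_I$ and $(\Lambda(I,G),U_{I,j})\ge\zeta(I)$. Then $\mathbb P(\mathcal W)\le\xi$.

Condition on the key and on $G\cap\{i:y_i\ge0\}$. The rest of $G$ is a uniform subset of the negative responses in $I$, of which there are at least $cN$. By Lemma C.2, the event $Z>C(k+\ell)$ has conditional probability at most $n^{-6}$. Under this conditioning, the indicator of $\mathcal W$ is a nonincreasing function of $Z$. The two events are therefore negatively correlated, and
$$\mathbb P\big(\mathcal W,\ Z>C(k+\ell)\big)\le\xi n^{-6}.\tag{15}$$

Call a pair bad if one of its at most $2n$ end segments violates (14) or realizes the event in (15). The bad pairs have probability at most $1/(pn^2)$, so Step 2 applies.

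*Step 4: the peeled group.* Let $G$ be the peeled group, $k=|G|$ and $S=\sum_{i\in G}(y_i-\bar y_I)$. Then $\Lambda\asymp S^2/k$. By part (a) and (14),
$$cL\ell\le C(L+L^2/k),$$
so $k\le CL/\ell$. Since $|y_i|\le C\ell$, we also have $c\Gamma\le\Lambda\le Ck\ell^2\le C\Gamma$. It follows that $k\asymp L/\ell$, $|S|\asymp L$, and $\sum_{i\in G}|y_i|\le CL$.

If $S>0$, then $\mathcal W$ holds by (E1), so $Z\le C(k+\ell)$. By (4), $G$ is high.

If $S<0$, put $b=-\bar y_G$ and $u=\lceil b+2|\bar y_I|\rceil+1$. The second inequality in (14) gives $\beta_1kb\le(1+C\delta)L$. Suppose that $c_0e^{-\beta_0u}\ge2\pi$. Then Lemma A.2(c) gives $n_u(I)\ge\frac12c_0Ne^{-\beta_0u}\ge N\sigma\ge2k$. For small $\delta$,
$$\Big(\frac{n_u(I)}{2|I|}\Big)^k\ge e^{-\beta_0kb-Ck}\ge e^{-(\beta_0/\beta_1+C\delta)L}\ge\xi .$$
By (E2), some split cuts off $k$ observations with mean at least $u$. As $u-\bar y_I>|\bar y_G-\bar y_I|$, that split has a larger score than the chosen one, a contradiction. Hence $c_0e^{-\beta_0u}<2\pi$, which shows that $G$ is low. ∎

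### A.5 Proof of Lemma A.4

Fix an *itinerary* $(B_0,k_0,\dots,B_D,k_D)$, consisting of nested grid boxes and integers $0\le k_t\le n$, with $D\le\bar\ell$. There are at most $e^{C\ell\bar\ell}\le e^{C\ell^3}$ itineraries.

Each itinerary defines a procedure that starts from $[n]$. In stage $t$, it first intersects the current set with $I_{B_t}$. Then, $k_t$ times, it takes the best irrelevant split and discards the smaller child, using any fixed convention in degenerate cases. Every main node with $D\le\bar\ell$, together with its sets $R_t$, arises in this way. It therefore suffices to prove the bounds simultaneously for all itineraries.

Let $\mathcal F_t$ be generated by the responses, the irrelevant features, the keys, and the sets $I_{B_0},\dots,I_{B_t}$. The sets $R_0,\dots,R_t$ are $\mathcal F_t$-measurable. Given $\mathcal F_t$, the relevant coordinates of the observations $i\in I_{B_t}$ are independent, with densities
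$$\frac{g(y_i-f(x))}{\int_{B_t}g(y_i-f)}\asymp\frac1{|B_t|},\qquad x\in B_t.\tag{16}$$
The comparison is uniform in $y_i$ because $V'$ is bounded.

(a) Given $\mathcal F_t$, each $i\in R_t$ falls in $B$ independently with probability $\asymp N/N_t$. The weights $\phi(y_i)$ lie in $[0,C\ell]$. Apply Lemma C.1 with $x=C\ell^3$, and sum over the at most $\ell^2+1$ stages.

(b) Admissibility is $\mathcal F_D$-measurable. Let $B'\subseteq B$ be a grid box, and put $N'=n|B'|$ and $\eta=\sqrt{N'\bar\ell}+\bar\ell$. We claim that, for $\phi(y)\in\{1,y\}$, the sum $\sum_{i\in R\cap I_{B'}}\phi(y_i)$ is within $C\eta$ of its conditional mean given $\mathcal F_D$.

By (16), the expected number of terms in this sum is at most $C\rho N'$. We distinguish two cases.

(Case 1) $N'\ge\ell^8$. Lemma C.1 with $x=C\ell^3$ bounds the deviation by $C\ell(\sqrt{\rho N'\ell^3}+\ell^3)\le C\sqrt{N'}$.

(Case 2) $N'<\ell^8$. The expected number of terms is at most $n^{-c}$, so there are $k$ or more terms with probability at most $n^{-ck}$. Taking $k=C\bar\ell$ suffices for the union bound. Lemma A.2(b) then bounds the sum by $C\eta$, and its conditional mean is $o(1)$.

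This proves the claim. Let $G=I\cap I_{B'}$. Subtracting the claim from Lemma A.2(a), and using (16), gives
$$|G|=N'(1+O(\rho))+O(\eta),\qquad \sum_{i\in G}(y_i-\bar y_I)=n\int_{B'}(F-\bar y_I)+O(\eta).$$
For $B'=B$ the last sum is zero, so $|F_B-\bar y_I|\le C\sqrt{\bar\ell/N}$. Therefore
$$\sum_{i\in G}(y_i-\bar y_I)=n\int_{B'}(F-F_B)+O(\eta).\tag{17}$$

For the lower bound, take the coordinate and threshold attaining $v(F)$, and round the threshold to the grid. Since $|F|\le C$, the sum in (17) is at least $Nv(F)-C\sqrt{N\bar\ell}$ in absolute value. If this quantity is not positive, the bound is trivial. Otherwise both children are nonempty, and the score is at least its square divided by $|I|$.

For the upper bound, let $B'$ be the smaller child box, so that $|I\setminus G|\asymp N$. If $N'\ge C\bar\ell$, then $|G|\asymp N'=qN$. The integral term in (17) is at most $N'm_j(F)$ in absolute value, and the bound follows. If $N'<C\bar\ell$, then (17) bounds the sum by $C\bar\ell$, so $\sqrt\Lambda\le C\bar\ell$. ∎

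## B Proofs of Theorems 2.3 and 3.1

We continue to work on the events of Appendix A.

### B.1 Proof of Theorem 2.3 and Theorem 3.1(ii)

Call a relevant feature outside $J^*$ *hidden*. Suppose an active node of depth less than $d$ makes the first hidden split on its path, along feature $j$.

Its box is unrestricted outside $J^*$, and no ANOVA component has $U\setminus J^*=\{j\}$. Hence $m_j(f)=0$, and Lemma A.5(a) gives $w\omega^2\ge c\sigma$. On the other hand, $w\le CdL/N$ by Lemma A.3(b). Therefore
$$d\ge c\sqrt{|B|}\,d_*/\omega^2 .$$

Since $\sqrt{|B|}\,d_*=\ell/\sigma\ge\rho^{-3}$, this is impossible when $d\le(n/L)^\gamma\le\rho^{-2}$. In Theorem 2.3 we have $J^*=\emptyset$, so $B=[0,1]^s$. Equivalence of norms gives $\omega^2\le C\,\mathrm{Var}(f(X))$, and the inequality is again impossible if the constant in that theorem is small enough.

In both cases, the leaves of $\mathcal T^\circ$ truncated at depth $d$ are unrestricted in the hidden features. They are of three kinds:

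- An active leaf is a leaf of $\mathcal T^{(d)}$, so $h$ is constant on it. Averaging over the hidden features shows that $\int(h-f)^2\ge\int(f^\circ-f)^2$ on this leaf.
- On an inactive main leaf, $|f^\circ-f|\le\rho+Cn^{-4}$.
- The peeled leaves have total volume at most $C\ell^4\rho^2$, by (13) and Lemma A.7.

Thus $\|h-f\|^2\ge\|f^\circ-f\|^2-C\ell^4\rho^2$. Both statements follow from (4). ∎

### B.2 Approximately greedy partitions

In this section, $m_j(B)$ and $m(B)$ denote $m_j(f)$ and $m(f)$ on the box $B$. Fix $\kappa\in(0,1/2]$, on which constants may depend.

A recursive partition of a box $B_0$ is *$\kappa$-greedy* if every box with $m(B)>0$ is split along some $j$ with $m_j(B)\ge\kappa m(B)$, into parts of volume at least $\kappa|B|$. Let $B_0\supset B_1\supset\cdots$ be the boxes containing a uniform random point of $B_0$. Define
$$T(u)=\min\{t:m(B_t)\le e^{-u}\}.$$
Since $m_j(B)\le C\lambda_j$, a split along $j$ before time $T(u)$ requires $\lambda_j\ge ce^{-u}$. Hence $T(u)\le C(1+u)$ for $u\ge0$.

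**Lemma B.1.** *If $f$ has the merged-staircase property and $B_0=[0,1]^s$, then $\mathbb E\,\omega(B_{T(z)})^2\le C_fe^{-cz}$ for all $z\ge0$.*

*Proof.* We start with two facts about polynomials.

(P1) After a split along $j$, each child $B'$ of $B$ has $m_j(B')\ge c\,m_j(B)$. Indeed, the conditional mean given $X_j$ is the same univariate polynomial, restricted to a subinterval of relative length at least $\kappa$.

(P2) For $j\notin J$, let $m_j^J\ge m_j(B_0)$ be the supremum over $u_J$ of $m_j(f(u_J,\cdot))$ on $B_0$, and suppose it is positive. Let $\varepsilon>0$, and consider all boxes $B\subseteq B_0$ such that

- $B$ agrees with $B_0$ outside $J$;
- each side of $B$ in $J$ has relative length at most $\varepsilon$;
- $m_j(B)\le\varepsilon m_j^J$.

Then the union of these boxes has volume at most $C\varepsilon^{1/r}|B_0|$.

To prove (P2), let $P(u_J)$ be the main effect of $f(u_J,\cdot)$, evaluated at a value of $u_j$ that attains the supremum. This is a polynomial of degree at most $r$ with supremum norm $m_j^J$. On any box $B$ as above, its average is at most $m_j(B)$ in absolute value and its oscillation is at most $C\varepsilon m_j^J$. So $|P|\le C\varepsilon m_j^J$ on the union, and Lemma C.3 applies.

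We now prove the following statement by induction on $k$, uniformly over $B_0$ and the partition.

> $(\mathrm C_k)$ Let $|J|\le k$, $j\in J$ and $m_j(B_0)\ge\kappa e^{-u}$. The probability that all splits before $T(u+z)$ are in $J$, and fewer than $cz$ of them are along $j$, is at most $Ce^{-cz}$.

The case $k=0$ is vacuous. We first show that $(\mathrm C_k)$ has the following consequence.

> $(\mathrm D_k)$ Let $|J|\le k$. Outside an event of probability $Ce^{-cz}$, if all splits before $T(u+z)$ are in $J$, then there is $t\le T(u+z)$ such that $m(B_t)\le e^{-u-cz}$ and every side split before time $t$ has relative length at most $e^{-cz}$ in $B_t$.

Put $u_i=u+iz/(k+1)$ for $0\le i\le k+1$, and let $J_i$ be the set of coordinates split before $T(u_i)$. These sets increase within $J$, so $J_i=J_{i+1}$ for some $i$. At the first split of a coordinate $l\in J_i$, we have $m_l\ge\kappa e^{-u_i}$. Apply $(\mathrm C_k)$ from that box, with parameters $u_i$ and $z/(k+1)$, and take a union bound over $i$ and $l$. This gives $(\mathrm D_k)$ with $t=T(u_{i+1})$.

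Now let $|J|\le k+1$, $j\in J$ and $m_j(B_0)\ge\kappa e^{-u}$. Apply $(\mathrm D_k)$ to $J\setminus\{j\}$, and (P2) to each subset of it. We obtain
$$\mathbb P\big(\text{all splits before }T(u+z)\text{ are in }J\setminus\{j\}\big)\le Ce^{-cz}.\tag{18}$$

Let a *round* end at the first split that is along $j$ or outside $J$. Let $\bar u$ be the maximum of $u$ and the values $\log(1/m(B_t))$ in the round, including the box split last. By (18), $\bar u-u$ has an exponential tail.

If the round ends along $j$, then by (P1) the hypothesis of (18) holds in the child with $\bar u+C$ in place of $u$, and we start a new round. If it ends outside $J$, we record the level $\bar u$ and set all later increments to zero. The successive increments of the level have uniformly exponential conditional tails.

On the event in $(\mathrm C_{k+1})$, the first $\lceil cz\rceil$ increments sum to at least $z$. For small $c$, Chernoff's bound shows that this has probability at most $Ce^{-cz}$. This completes the induction.

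Finally, apply $(\mathrm D_s)$ with $u=0$, and let $J'$ be the set of coordinates split before the resulting time $t$. If $J'$ contains every variable of $f$, then $\omega(B_{T(z)})\le Ce^{-cz}$. Otherwise, the merged-staircase property provides a nonzero component $f_U$ with $U\setminus J'=\{j\}$ for some $j$. Then $m_j^{J'}>0$ by orthogonality of the components. By (P2) and a union bound over $J'$, this second case has probability at most $C_fe^{-cz}$. ∎

### B.3 Proof of Theorem 3.1(i)

A main node with $m(f)>\rho$ is active, because $\omega\ge m(f)$. It is therefore regular, and $A\sigma=o(\rho)$. By Lemma A.5(b), it is not peeled. By Lemma A.5(a) and (5), its split is $\kappa$-greedy for a constant $\kappa$.

So until $m(f)$ first drops to $\rho$, the boxes of CART are those of a $\kappa$-greedy partition. Stop this partition at time $T(z)$, where $z=\min\{d/C-1,\log(1/\rho)\}$. If $z<0$, use the root instead. This gives a pruned subtree of both $\mathcal T^\circ$ and $\mathcal T^{(d)}$.

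Let $h=f_B$ on its leaves. Since $|I_B|\le Cn|B|$ on each leaf, Lemma B.1 gives
$$\|h-f\|_n^2\le C_f(e^{-cd}+\rho^c).$$
Lemma A.7, (13) and (4) complete the proof. ∎

## C Auxiliary results

**Lemma C.1** (Bernstein's inequality). *Let $Z_1,\dots,Z_n$ be independent, with $\sum_i\mathbb E|Z_i|^k\le k!\,\nu b^{k-2}$ for all $k\ge2$. With probability at least $1-2e^{-x}$,*
$$\Big|\sum_i(Z_i-\mathbb EZ_i)\Big|\le C(\sqrt{\nu x}+bx),$$
*where $C$ is universal. In particular, if $0\le Z_i\le b$ and $\mu=\sum_i\mathbb EZ_i$, then with the same probability the sum lies in $[\mu/2-Cbx,\ 2\mu+Cbx]$.*

**Lemma C.2** ([12, Theorem 4]). *Let $S$ and $S'$ be sums of $k$ draws from the same finite population, without and with replacement respectively. Then $\mathbb E\phi(S)\le\mathbb E\phi(S')$ for every continuous convex $\phi$. Tail bounds derived from moment generating functions, including Lemma C.1, therefore carry over to $S$.*

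**Lemma C.3** (Remez inequality [6]). *Let $P$ be a polynomial of degree at most $r$, let $B\subset\mathbb R^s$ be a convex body, and let $E\subseteq B$ have positive measure. Then $\sup_B|P|\le(4s|B|/|E|)^r\sup_E|P|$.*
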